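\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dtok}{D_{\mathrm{tok}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}

\title{Stopped Transcripts:\\ A Short Proof of the TeamTR Improvement Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region fine-tuning of LLM teams rests on lower bounds for the change in return when agents are updated one at a time.
\citet{teamtr} prove such bounds for TeamTR, with fresh and with stale surrogates, by a perturbation analysis of the team's Markov chain.
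We show that this analysis can be removed.
Stop the conversation at a geometric time determined by the discount factor $\gamma$.
The trust-region divergence is then exactly $1-\gamma$ times the KL divergence between the old and new transcripts, and the occupancy shift is exactly $\gamma$ times the change in the law of the last context.
Pinsker's inequality and a telescoping sum give the single-step, stage-wise and stale-occupancy theorems together.
The proof also multiplies their occupancy penalty by $\sqrt{1-\gamma}$, and its occupancy-shift constant is optimal for every $\gamma$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a shared-context LLM team, agents take turns appending messages to a common text.
Fine-tuning one agent therefore changes the contexts that all of them encounter.
The main theoretical result of TeamTR \citep[Theorems 3.4, 3.6 and 3.7]{teamtr} bounds the cost of this change.
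After $n$ updates, each of average KL divergence at most $\bar\delta$, the gain in return is at least the sum of the surrogate gains, less estimation errors and an occupancy penalty.
The penalty is of order $n\sqrt{\bar\delta}$ if rollouts are refreshed after every update, and of order $n^2\sqrt{\bar\delta}$ if they are cached.

The work in the proof lies in passing from the divergence between two policies to the distance between their occupancies.
Following \citet{achiam2016} and \citet{achiam2017}, the existing argument subtracts two flow equations, inverts an operator and bounds the inverse.
It then compares transition kernels state by state, applies Pinsker's inequality at each state, and reassembles the average by Jensen's inequality.

We avoid taking the average apart.
Up to the factor $1-\gamma$, the quantity that TeamTR constrains is already a single KL divergence, namely the one between \emph{stopped transcripts} of the old and new teams.
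The occupancy can be read off the last context of the same transcript.
Pinsker's inequality thus applies directly to the two quantities of interest.
Geometric stopping and the chain rule for KL are standard tools, and Sec.~\ref{sec:related} describes their closest earlier uses.
Our contributions are the following.

\begin{itemize}
\item We replace the perturbation analysis by two identities, both read off from definitions (Sec.~\ref{sec:transcript}).
\item We deduce the three TeamTR theorems from one statement, for all $\gamma\in(0,1)$, with no added hypothesis and with $(1-\gamma)^{-3/2}$ in place of $(1-\gamma)^{-2}$ (Sec.~\ref{sec:bounds}). The complete proof is Appendix~\ref{app:proof}.
\item We list the steps of earlier arguments that become unnecessary, and show that our constant cannot be lowered (Sec.~\ref{sec:compare}).
\end{itemize}

\section{Related Work}
\label{sec:related}

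\paragraph{Policy improvement bounds.}
The identity that writes a difference of returns as an expected advantage is due to \citet{kakade2002}; we use it and repeat its telescoping proof.
\citet{schulman2015} bound the surrogate error by a coupling, under a constraint at every state.
\citet{achiam2016} and \citet{achiam2017} need only an average constraint, and for exact advantages the single-step TeamTR theorem follows from Corollaries 1 and 3 of the latter.
\citet{dai2021} refine the operator estimate in that argument, and \citet{tomczak2019} express the surrogate error through the difference of two action-value functions.
Our proof estimates neither an inverse operator nor a difference of value functions.

\paragraph{Relative entropy of trajectories and occupancies.}
Two works are closest to our method.
For finite-horizon generation, \citet{li2025} compute the KL divergence between context distributions at each fixed time by the chain rule, and apply Pinsker's inequality to it.
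This idea of treating a whole context at once is the one we use, although their final bounds involve a worst-case token divergence.
For discounted problems, \citet[Lemma A.1]{moulin2023} bound the KL divergence between state-action occupancies by $(1-\gamma)^{-1}$ times the average policy divergence, and then apply Pinsker's inequality within a regret analysis.
Related estimates appear in \citet{neu2020} and in the recent preprint \citet{mpo2026}.
Reading discounting as geometric stopping is classical \citep[Sec.~5.3]{puterman1994}.
We keep the entire stopped transcript, on which the discounted entropy estimate becomes an identity.

\paragraph{Sequential updates in teams.}
\citet{kuba2022} prove monotonic improvement for agent-by-agent trust-region updates.
For LLM teams, \citet{sat} work with per-state KL constraints, while \citet{teamtr} use average constraints and compare fresh with stale surrogates.
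The model, the surrogates and the form of the bounds below come from the last of these papers.

\section{Theoretical Framework}
\label{sec:theory}

We recall the setting, introduce the stopped transcript, and state the bounds.
The proofs for this section are in Appendix~\ref{app:proof}.

\subsection{Shared-context teams and sequential updates}

A team of $n$ agents acts in an MDP with initial law $\mu$, transition kernel $P$, bounded reward $r$ and discount factor $\gamma\in(0,1)$.
A team policy is a product $\pi(\ba\mid s)=\prod_j\pi^{(j)}(a_j\mid s)$.
Contexts and messages are finite strings, so we use the notation of countable spaces; Appendix~\ref{app:standard} records the change of notation for general ones.
Write $\E_\pi$ for expectation over a run $s_0,\ba_0,s_1,\dots$ of $\pi$ with $s_0\sim\mu$.
Let $V^\pi$ be the discounted value function, and set
\begin{gather*}
J(\pi)=\E_{s\sim\mu}V^\pi(s),
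\qquad
d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t=s),\\
A^\pi(s,\ba)=r(s,\ba)+\gamma\,\E_{s'\sim P(\cdot\mid s,\ba)}V^\pi(s')-V^\pi(s).
\end{gather*}
A \emph{stage} is a sequence of teams $\hat\pi^0,\dots,\hat\pi^n$ in which step $i$ replaces the factor of agent $\sigma(i)$.
The order $\sigma$ and the new factors are arbitrary.

\subsection{Trust regions, surrogates and error}

The trust region at step $i$ is
\begin{equation}
\label{eq:tr}
\Dtok(\hat\pi^{i-1}\Vert\hat\pi^{i})\le\delta_i,
\qquad\text{where}\quad
\Dtok(\pi\Vert\pi')=\E_{s\sim d^\pi}\KL\big(\pi(\cdot\mid s)\Vert\pi'(\cdot\mid s)\big).
\end{equation}
The unchanged factors cancel in the ratio $\hat\pi^{i-1}/\hat\pi^{i}$, so \eqref{eq:tr} is exactly TeamTR's constraint on the updated agent.

Let $\widehat A_{i-1}$ be an estimate of $A^{\hat\pi^{i-1}}$, and assume that both are bounded in absolute value by $A_{\max}$.
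For $0\le m<i$, the surrogate evaluated on the contexts of team $m$ and the estimation error are
\[
L_i^{(m)}=\frac{1}{1-\gamma}\,\E_{s\sim d^{\hat\pi^m},\,\ba\sim\hat\pi^i}\big[\widehat A_{i-1}(s,\ba)\big],
\qquad
\zeta_i=\Big|\E_{s\sim d^{\hat\pi^{i-1}},\,\ba\sim\hat\pi^i}\big[\widehat A_{i-1}-A^{\hat\pi^{i-1}}\big]\Big|.
\]
The two TeamTR surrogates are $L_i^{\mathrm{seq}}=L_i^{(i-1)}$ and $L_i^{\mathrm{stale}}=L_i^{(0)}$.

If the estimator is random, let $\widehat A_{i-1}$ denote its mean over the rollout data in both definitions.
This gives the population quantities used in the proofs of \citet{teamtr}.
Our statements hold for any fixed function $\widehat A_{i-1}$ bounded by $A_{\max}$, so one may equally use the realized estimator in both.

\subsection{Stopped transcripts and occupancy shift}
\label{sec:transcript}

After each message, end the conversation with probability $1-\gamma$.
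The number $T\ge1$ of messages is independent of the run and satisfies $\Pr(T>t)=\gamma^t$.
Let $\PP^\pi$ be the law under $\pi$ of the \emph{stopped transcript}
\[
\tau=(s_0,\ba_0,\dots,s_{T-1},\ba_{T-1},s_T).
\]

\begin{lemma}[Transcript identities]
\label{lem:transcript}
For any policies $\pi,\pi'$ with $\Dtok(\pi\Vert\pi')<\infty$ and any bounded $f$,
\begin{align}
\E_{d^{\pi'}}[f]-\E_{d^{\pi}}[f]&=\gamma\,\big(\E_{\pi'}f(s_T)-\E_{\pi}f(s_T)\big),\label{eq:occ}\\
\KL(\PP^\pi\Vert\PP^{\pi'})&=\frac{\Dtok(\pi\Vert\pi')}{1-\gamma}.\label{eq:kl}
\end{align}
\end{lemma}

Pinsker's inequality states that $|\E_pF-\E_qF|\le\|F\|_\infty\sqrt{2\KL(p\Vert q)}$ for probability measures $p,q$ and bounded $F$.
For the two transcript laws and $F(\tau)=f(s_T)$, it reads
\begin{equation}
\label{eq:shift}
\big|\E_{d^{\pi'}}[f]-\E_{d^{\pi}}[f]\big|
\le
\gamma\,\|f\|_\infty\sqrt{\frac{2\,\Dtok(\pi\Vert\pi')}{1-\gamma}}.
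\end{equation}

\subsection{Improvement lower bounds}
\label{sec:bounds}

Each update made since the contexts were collected costs one application of \eqref{eq:shift}.
Put
\[
C=\frac{\sqrt2\,\gamma A_{\max}}{(1-\gamma)^{3/2}}.
\]

\begin{theorem}[Single-step bound for fresh or stale contexts]
\label{thm:main}
Under \eqref{eq:tr}, for all $0\le m<i\le n$,
\[
\Big|J(\hat\pi^i)-J(\hat\pi^{i-1})-L_i^{(m)}\Big|
\le
C\sum_{k=m+1}^{i}\sqrt{\delta_k}+\frac{\zeta_i}{1-\gamma}.
\]
\end{theorem}

\begin{corollary}[The TeamTR bounds]
\label{cor:teamtr}
Under \eqref{eq:tr},
\begin{align}
J(\hat\pi^i)-J(\hat\pi^{i-1})
&\ge L_i^{\mathrm{seq}}-C\sqrt{\delta_i}-\frac{\zeta_i}{1-\gamma}
\qquad(1\le i\le n),\label{eq:single}\\
J(\hat\pi^n)-J(\hat\pi^0)
&\ge\sum_{i=1}^n\Big(L_i^{\mathrm{seq}}-C\sqrt{\delta_i}-\frac{\zeta_i}{1-\gamma}\Big),\label{eq:stage}\\
J(\hat\pi^n)-J(\hat\pi^0)
&\ge\sum_{i=1}^n\Big(L_i^{\mathrm{stale}}-C\sum_{k\le i}\sqrt{\delta_k}-\frac{\zeta_i}{1-\gamma}\Big).\label{eq:stale}
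\end{align}
\end{corollary}

Theorems 3.4, 3.6 and 3.7 of \citet{teamtr} are these three inequalities with the larger constant $C/\sqrt{1-\gamma}$, so they follow.
For equal radii $\bar\delta$, the occupancy penalties in \eqref{eq:stage} and \eqref{eq:stale} are $nC\sqrt{\bar\delta}$ and $\tfrac12n(n+1)C\sqrt{\bar\delta}$, which is the linear and quadratic scaling of that paper.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

\subsection{Steps removed}

Table~\ref{tab:compare} compares three ways of deducing
$|\E_{d^{\pi'}}[f]-\E_{d^\pi}[f]|\le\kappa\|f\|_\infty\sqrt{2\delta}$
from $\Dtok(\pi\Vert\pi')\le\delta$.
The first two treat the occupancy as the solution of a fixed-point equation, and must show that this solution is stable.
The law of a transcript is an explicit product, so no stability question arises.

\begin{table}[ht]
\centering
\small
\caption{Routes to the occupancy-shift bound. All three use Pinsker's inequality.}
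\label{tab:compare}
\begin{tabular}{p{0.25\textwidth}p{0.19\textwidth}p{0.31\textwidth}c}
\toprule
Route & Identities & Further inequalities & $\kappa$\\
\midrule
Resolvent \citep{achiam2017,teamtr}
& Flow equations, resolvent identity
& Norm of the resolvent, triangle inequality over states, kernels versus policies, Jensen
& $\gamma/(1-\gamma)$\\
\addlinespace
Entropy recursion \citep{moulin2023}, for state marginals
& Flow equations, chain rule
& Joint convexity and data processing, giving a recursive inequality to be solved
& $\sqrt{\gamma/(1-\gamma)}$\\
\addlinespace
Stopped transcript
& \eqref{eq:occ}, \eqref{eq:kl}
& None
& $\gamma/\sqrt{1-\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

The second row recovers the TeamTR constant only for $\gamma\ge1/2$.
It can be sharpened to \eqref{eq:shift} by a further use of the flow equations.
One can also reach \eqref{eq:shift} by averaging the fixed-time estimate of \citet{li2025} over time and applying Jensen's inequality.
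We therefore regard \eqref{eq:shift} as implicit in those works.
What the stopped transcript adds is a derivation without these intermediate estimates.

\subsection{Tightness}

Since Lemma~\ref{lem:transcript} consists of identities, \eqref{eq:shift} is tight whenever Pinsker's inequality is.

\begin{proposition}[Optimal constants]
\label{prop:sharp}
For each $\gamma\in(0,1)$ and $A_{\max}>0$, neither the constant in \eqref{eq:shift} nor the constant $C$ in Theorem~\ref{thm:main} can be decreased.
\end{proposition}

The example, given in Appendix~\ref{app:sharp}, has three states. It plays no part in the proof of the bounds.

\section{Conclusion and Limitations}

The TeamTR improvement bounds follow from Pinsker's inequality for stopped transcripts and a telescoping sum.
The same calculation covers fresh and stale surrogates, and it saves a square root of the effective horizon in the occupancy penalty.
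\textbf{Limitations:} As in the original theorems, \eqref{eq:tr} is a population constraint and $\zeta_i$ involves the unknown true advantage.
Our tightness example uses a stale surrogate and two agents.
It does not show that $C$ is optimal for \eqref{eq:single} alone, or that quadratic growth in $n$ is unavoidable in \eqref{eq:stale}.

\section*{Impact Statement}
This note concerns the proof of existing guarantees. It introduces no training method, model or dataset.

\appendix

\section*{Correspondence of Results}

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Result here & Implies, in \citet{teamtr} & Proof\\
\midrule
Lemma~\ref{lem:transcript} and \eqref{eq:shift} & Lemma 3.2 and, summed over updates, Proposition 3.3 & \ref{app:lemma}\\
Theorem~\ref{thm:main}, Corollary~\ref{cor:teamtr} & Theorems 3.4, 3.6 and 3.7 & \ref{app:theorem}\\
Proposition~\ref{prop:sharp} & (no counterpart) & \ref{app:sharp}\\
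\bottomrule
\end{tabular}
\end{center}

\section{Improvement Bounds: Full Proofs}
\label{app:proof}

\subsection{Transcript Identities}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transcript}]
For $t\ge1$ we have $\gamma\Pr(T=t)=(1-\gamma)\gamma^t$, so the definition of $d^\pi$ says that
\[
\E_{d^\pi}[f]=(1-\gamma)\,\E_\mu[f]+\gamma\,\E_\pi f(s_T).
\]
The first term does not depend on the policy, which gives \eqref{eq:occ}.

In the ratio $\PP^\pi(\tau)/\PP^{\pi'}(\tau)$, the initial law, the transition probabilities and the stopping probabilities cancel.
Since $T$ is independent of the run and $\Pr(T>t)=\gamma^t$,
\[
\KL(\PP^\pi\Vert\PP^{\pi'})
=\E_\pi\sum_{t<T}\log\frac{\pi(\ba_t\mid s_t)}{\pi'(\ba_t\mid s_t)}
=\sum_{t\ge0}\gamma^t\,\E_\pi\KL\big(\pi(\cdot\mid s_t)\Vert\pi'(\cdot\mid s_t)\big)
=\frac{\Dtok(\pi\Vert\pi')}{1-\gamma}.
\]
The sum and the expectation may be exchanged because the negative part of each logarithm has mean at most $\E_\pi[\pi'(\ba_t\mid s_t)/\pi(\ba_t\mid s_t)]\le1$, and $\sum_t\gamma^t<\infty$.
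\end{proof}

\subsection{Single-Step, Stage-Wise and Stale Bounds}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d_kh$ for the mean of a function $h$ under $d^{\hat\pi^k}$. Let $V=V^{\hat\pi^{i-1}}$ and
\[
f(s)=\E_{\ba\sim\hat\pi^i(\cdot\mid s)}A^{\hat\pi^{i-1}}(s,\ba),
\qquad
g(s)=\E_{\ba\sim\hat\pi^i(\cdot\mid s)}\widehat A_{i-1}(s,\ba).
\]
Both $|f|$ and $|g|$ are at most $A_{\max}$.
As $V$ is bounded, the advantages telescope along a run of $\hat\pi^i$:
\[
\frac{d_if}{1-\gamma}
=\E_{\hat\pi^i}\sum_{t\ge0}\gamma^t\big(r(s_t,\ba_t)+\gamma V(s_{t+1})-V(s_t)\big)
=J(\hat\pi^i)-J(\hat\pi^{i-1}).
\]
Hence $(1-\gamma)\big(J(\hat\pi^i)-J(\hat\pi^{i-1})-L_i^{(m)}\big)$ equals
\[
d_if-d_mg
=d_{i-1}(f-g)+(d_i-d_{i-1})f+\sum_{k=m+1}^{i-1}(d_k-d_{k-1})g.
\]
The first term has absolute value $\zeta_i$.
By \eqref{eq:tr} and \eqref{eq:shift}, for each $m<k\le i$ the term containing $d_k-d_{k-1}$ has absolute value at most $(1-\gamma)C\sqrt{\delta_k}$.
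Add these bounds and divide by $1-\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:teamtr}]
The case $m=i-1$ gives \eqref{eq:single}, and its sum over $i$ is \eqref{eq:stage}.
Summing the case $m=0$ over $i$ gives \eqref{eq:stale}.
\end{proof}

\section{Additional Notes}

\subsection{Tightness Example}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take two agents and zero reward, so that all returns and advantages vanish.
At the initial state, agent 1 chooses between two absorbing states $u$ and $v$, where agent 2 is active.
Step 1 changes the probability of choosing $u$ from $\frac12+\varepsilon$ to $\frac12$, and step 2 changes nothing.
The initial state has occupancy $1-\gamma$, so \eqref{eq:tr} holds with equality for
\[
\delta_1=(1-\gamma)\,\KL\big(\mathrm{Ber}(\tfrac12+\varepsilon)\Vert\mathrm{Ber}(\tfrac12)\big)
=(1-\gamma)\big(2\varepsilon^2+O(\varepsilon^4)\big),
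\qquad \delta_2=0.
\]
Let $f=\mathbf 1_u-\mathbf 1_v$.
Its mean is $2\gamma\varepsilon$ under $d^{\hat\pi^0}$ and $0$ under $d^{\hat\pi^1}$, while the right side of \eqref{eq:shift} is $2\gamma\varepsilon(1+O(\varepsilon^2))$.
Next take $\widehat A_1(s,\ba)=A_{\max}f(s)$. Then $\zeta_2=0$ and
\[
L_2^{(0)}=\frac{2\gamma\varepsilon A_{\max}}{1-\gamma}=C\sqrt{\delta_1}\,\big(1+O(\varepsilon^2)\big).
\]
As $\varepsilon\downarrow0$, the ratio of the two sides tends to $1$ both in \eqref{eq:shift} and in the case $(i,m)=(2,0)$ of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Standard Facts}
\label{app:standard}

\paragraph{Pinsker's inequality.}
For completeness we recall a textbook proof \citep[Chapter 4]{blm2013}.
Assume $|F|\le1$ and $\KL(p\Vert q)<\infty$, and put $\psi(\lambda)=\log\E_qe^{\lambda F}$.
Then $\psi(0)=0$, $\psi'(0)=\E_qF$, and $\psi''\le1$, because $\psi''$ is the variance of $F$ under a tilted law.
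By concavity of the logarithm and Taylor's theorem,
\[
\lambda\,\E_pF-\KL(p\Vert q)
=\E_p\log\frac{e^{\lambda F}}{dp/dq}
\le\psi(\lambda)
\le\lambda\,\E_qF+\frac{\lambda^2}{2}.
\]
The choice $\lambda=\E_pF-\E_qF$ gives $\lambda^2\le2\KL(p\Vert q)$.

\paragraph{General state and action spaces.}
On standard Borel spaces, take all functions to be measurable and read $\pi(\ba\mid s)/\pi'(\ba\mid s)$ as a jointly measurable Radon--Nikodym derivative.
When $\Dtok(\pi\Vert\pi')<\infty$, it exists at $d^\pi$-almost every state, and hence almost surely along a run of $\pi$.
Its product over $t<T$ is $d\PP^\pi/d\PP^{\pi'}$, and Appendix~\ref{app:proof} applies as written.

\end{document}
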